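# Non-convex scenario optimization: a proof by one random guess

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A theorem of Campi, Garatti and Ramponi bounds the violation probability of a solution that satisfies $N$ independent, identically distributed constraints in terms of the number of constraints that suffice to reproduce it. We prove this theorem, with its original constants, by guessing the support set at random and testing the resulting solution on the other scenarios. The proof is one four-step chain, with no partition of the sample space and no summation. It is a streamlined form of the Littlestone–Warmuth argument, so the simplification is one of bookkeeping and not of principle. An example also shows that, over all algorithms that the theorem admits, the bound $\beta$ on the failure probability cannot be lowered below $1-e^{-\beta}$.**

## I. INTRODUCTION

In [3], Campi, Garatti and Ramponi extended scenario optimization to non-convex programs. Their method certifies a solution after it has been computed, on the basis of how many scenarios are needed to obtain it again. The proof in [3] partitions the samples by the size and the identity of the support set, integrates over a cylinder for each cell, and adds up the estimates. The journal version [4] allows more general risk levels.

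The simplest earlier route known to us comes from sample compression. Littlestone and Warmuth [10], see also [5], observed that a solution computed from a *fixed* subset of the data is independent of the remaining data. They then applied a union bound over subsets. A one-paragraph account is in [11, Section 1.2], and data-dependent subset sizes are treated in [8]. Sharper bounds hold when the algorithm has additional structure, such as consistency, preference or an ordering, [1], [2], [6], and a short proof for the preference case is given in [12]. No such structure is assumed in [3], so these results do not cover its theorem.

In this paper, we consider a single subset, drawn at random without looking at the data. Given the data, we know the probability that this subset is the support set. Given the subset and its scenarios, we know the probability that its solution satisfies the other constraints. The risk level of [3] is exactly the one at which the second probability is $\beta$ times the first, and the theorem follows. Both devices have precedents. Probability distributions over compression sets appear in PAC-Bayesian analysis, [9]. Computing the probability of a random deletion in two ways underlies the sampling lemma of [7] and the argument in [1, Section 2.4].

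The gain should be stated plainly. The proof is much shorter than that of [3]. With respect to the tersest form of the union bound, one random draw replaces three steps: introducing a family of events, bounding their union, and regrouping the sum by cardinality. However, these two proofs have about the same length and rest on the same independence property (Remark 2). We have not found a simpler proof based on a different principle, and we do not claim one.

Section II sets up the problem and states the theorem, which is proved in Section III. Section IV, which is not needed for the proof, shows that the theorem leaves almost no slack for a cruder argument to exploit.

## II. NON-CONVEX SCENARIO OPTIMIZATION

Let $\delta^{(1)},\dots,\delta^{(N)}$, $N\ge 1$, be independent scenarios with common law $\mathsf P$ on a space $\Delta$. Each $\delta\in\Delta$ specifies a constraint set $\mathcal X_\delta\subseteq\mathbb R^d$. Given $\mathcal X\subseteq\mathbb R^d$ and $f:\mathcal X\to\mathbb R$, consider the program

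$$
\min_{x\in\mathcal X} f(x)\quad\text{subject to } x\in\mathcal X_{\delta^{(i)}},\quad i=1,\dots,N. \tag{1}
$$

An algorithm $\mathcal A$ assigns a point of $\mathcal X$, not necessarily optimal, to each finite list of scenarios. We write $x_N^*:=\mathcal A(\delta^{(1)},\dots,\delta^{(N)})$. For $I\subseteq\{1,\dots,N\}$, we write $x_I$ for the output of $\mathcal A$ on the scenarios indexed by $I$, taken in their original order. Where $\mathcal A$ is undefined (on a null set, or possibly on the empty list), it is given an arbitrary fixed value. As is tacit in [3], all maps and events are taken to be measurable.

*Assumption 1:* For every sample size, with probability one, $\mathcal A$ returns a single well-defined point. This point meets all the constraints it was given and does not depend on their order. ∎

*Definition 1:* The *violation probability* of $x\in\mathcal X$ is $\mathsf V(x):=\mathsf P\{\delta: x\notin\mathcal X_\delta\}$. ∎

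*Definition 2:* A set of indices $I$ is a *support set* if $x_I=x_N^*$. ∎

Let $\mathcal B$ be any rule that selects a support set, not necessarily a minimal or irreducible one. Put $S:=\mathcal B(\delta^{(1)},\dots,\delta^{(N)})$ and $s_N^*:=|S|$. The main result of [3] is the following.

*Theorem 1 ([3, Theorem 1]):* Let Assumption 1 hold and let $\beta\in(0,1)$. Set $\varepsilon(N):=1$ and

$$
\varepsilon(k):=1-\sqrt[N-k]{\frac{\beta}{N\binom Nk}},\qquad k=0,\dots,N-1 .
$$

Then

$$
\mathsf P^N\{\mathsf V(x_N^*)>\varepsilon(s_N^*)\}\le\beta. \tag{2}
$$

∎

## III. PROOF OF THE MAIN RESULT

Independently of the sample, draw $K$ uniformly from $\{0,\dots,N-1\}$, and then draw a guess $J$ uniformly among the $K$-element subsets of $\{1,\dots,N\}$. A given set of $k<N$ indices is guessed with probability $1/m(k)$, where $m(k):=N\binom Nk$.

Let $F$ be the event in (2), and let $C$ be the event that $x_J$ satisfies the $N-K$ constraints with index outside $J$. Taking expectations over both the sample and the guess,

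$$
\begin{aligned}
\mathsf P^N\{F\}
&\overset{(a)}{=}\mathsf E\big[m(K)\,\mathbf 1_F\,\mathbf 1_{\{J=S\}}\big]\\
&\overset{(b)}{\le}\mathsf E\big[m(K)\,\mathbf 1_{\{\mathsf V(x_J)>\varepsilon(K)\}}\,\mathbf 1_C\big]\\
&\overset{(c)}{=}\mathsf E\big[m(K)\,\mathbf 1_{\{\mathsf V(x_J)>\varepsilon(K)\}}\,(1-\mathsf V(x_J))^{N-K}\big]
\overset{(d)}{\le}\beta .
\end{aligned}
$$

(a) Fix a sample in $F$. Since $\mathsf V\le1=\varepsilon(N)$, we have $s_N^*<N$. Hence $J=S$ has probability $1/m(s_N^*)$, which cancels the factor $m(K)=m(s_N^*)$.

(b) If $J=S$, then $K=s_N^*$ and $x_J=x_N^*$, which almost surely satisfies all the constraints.

(c) Fix $J$ and the scenarios it indexes. Then $x_J$ is fixed, and it satisfies each of the other $N-K$ constraints independently with probability $1-\mathsf V(x_J)$.

(d) The integrand never exceeds $m(K)(1-\varepsilon(K))^{N-K}$, which equals $\beta$ by the definition of $\varepsilon$. ∎

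*Remark 1:* The proof does not use invariance under reordering. Moreover, (a)–(c) hold for every $\varepsilon:\{0,\dots,N\}\to[0,1]$ with $\varepsilon(N)=1$, and they give

$$
\mathsf P^N\{F\}\le \mathsf E\big[m(K)(1-\varepsilon(K))^{N-K}\big]=\sum_{k=0}^{N-1}\binom Nk(1-\varepsilon(k))^{N-k}.
$$

This is the more general form of the theorem given in [4]. ∎

*Remark 2:* If the expectation on the right of (b) is expanded over the values of $J$, the factor $m(K)$ cancels the probability of each value, and the union bound of [10] reappears. Step (c) is the independence observation of [10]. ∎

## IV. AN EXAMPLE

One may wonder whether a rougher estimate could deliver (2). The order of magnitude of the general compression bound is known to be unimprovable, [5], and the sharper bounds for structured algorithms are shown to be tight in [1], [12]. The example below addresses the constant in (2). It uses a constant cost and an artificial algorithm, both of which Theorem 1 admits.

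*Proposition 1:* Fix $N\ge1$, $\beta\in(0,1)$ and $\gamma<1-e^{-\beta}$, and let $\varepsilon$ be as in Theorem 1. There exist a finite probability space $\Delta$, a program (1), an algorithm $\mathcal A$ obeying Assumption 1 and a rule $\mathcal B$ such that

$$
\mathsf P^N\{\mathsf V(x_N^*)>\varepsilon(s_N^*)\}>\gamma .
$$

*Proof:* Since $\sum_{k<N}\binom Nk(1-\varepsilon(k))^{N-k}=\beta$, we can choose $p_k\in(0,1-\varepsilon(k))$, $k=0,\dots,N-1$, such that

$$
b:=\sum_{k=0}^{N-1}\binom Nk p_k^{N-k}\quad\text{satisfies}\quad 1-e^{-b}>\gamma .
$$

Let $\mathsf P$ be uniform on $\Delta=\{1,\dots,M\}$, with $M\ge N$. Identify $\mathcal X=\{0,1\}^M$ with the family of subsets of $\Delta$, and take $f\equiv0$ and $\mathcal X_\delta=\{x\in\mathcal X:\delta\in x\}$. Then $\mathsf V(x)=1-|x|/M$.

Fix an ordering of the sets $T\subseteq\Delta$ with $|T|<N$, and assign to each of them a point $z_T\supseteq T$, to be chosen below. On a list of $n$ scenarios whose set of values is $U$, let $\mathcal A$ return:

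- $z_U$, if $n<N$;
- $z_T$, if $n=N$ and $T$ is the first proper subset of $U$ with $U\subseteq z_T$;
- $\Delta$, if $n=N$ and no such $T$ exists, or if $n>N$.

The output contains $U$ and depends only on $n$ and $U$, so Assumption 1 holds. In the second case, let $\mathcal B$ select the first occurrence of each element of $T$. These $|T|<N$ scenarios give the output $z_T$, so they form a support set. Otherwise, let $\mathcal B$ select all the indices.

Now choose the $z_T$ at random. Each element of $\Delta\setminus T$ is placed in $z_T$ with probability $p_{|T|}$, independently over elements and over $T$. Fix a sample with $N$ distinct values, forming the set $U$. The events $\{U\subseteq z_T\}$, $T\subsetneq U$, are independent and have probabilities $p_{|T|}^{N-|T|}$. Hence none of them occurs with probability

$$
\prod_{k=0}^{N-1}\big(1-p_k^{N-k}\big)^{\binom Nk}\le e^{-b}.
$$

Let $\eta_M$ be the probability that $\mathsf V(z_T)\le\varepsilon(|T|)$ for some $T\subsetneq U$. By symmetry, $\eta_M$ does not depend on $U$. For $|T|=k$, the law of large numbers gives $\mathsf V(z_T)\to1-p_k>\varepsilon(k)$ in probability as $M\to\infty$. There are only $2^N-1$ sets $T\subsetneq U$, so $\eta_M\to0$.

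Outside these two exceptional events, $x_N^*=z_T$ and $s_N^*=|T|$ for some $T$ with $\mathsf V(z_T)>\varepsilon(|T|)$, so $F$ occurs. A sample contains a repetition with probability at most $\binom N2/M$. The average of $\mathsf P^N\{F\}$ over the choice of the $z_T$ is therefore at least

$$
1-e^{-b}-\eta_M-\binom N2\Big/M ,
$$

which exceeds $\gamma$ for large $M$. Some choice of the $z_T$ attains at least this average. ∎

Since $1-e^{-\beta}\ge\beta-\beta^2/2$, the supremum of the left-hand side of (2) over all admissible problems and algorithms lies between $\beta-\beta^2/2$ and $\beta$, for every $N$. For $\beta=10^{-6}$, the value used in the examples of [3], these two numbers differ by $5\cdot10^{-13}$.
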